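\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{From an isotropic start, the Picard iteration finds the maximum-likelihood
kernel of well-conditioned determinantal point processes with Gaussian features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Picard iteration of Mariet and Sra fits a determinantal point process (DPP) to
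data and never decreases the likelihood. Maximizing that likelihood is NP-hard, and
monotonicity does not tell us how good the result is. We prove global optimality for
feature-based kernels $L=F^\top WF$, when $F$ is a whitened $d\times N$ Gaussian matrix
and the $n$ training sets come from a weight matrix whose eigenvalues lie in a fixed
compact subinterval of $(0,\infty)$. If $d$ is large and $n,N\gtrsim d^4\log d$, then
with high probability: (a) the likelihood has a unique global maximizer, and no other
stationary point has its eigenvalues in a prescribed interval of this kind; (b) the
unmodified Picard iteration, started at the identity, comes within $\varepsilon$ of the
global maximum in $O(d\log(d/\varepsilon))$ steps; and (c) no constant step size
removes the factor $d$ from its local rate. The proofs rest on a closed formula for the
likelihood in high dimension.
\end{abstract}

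\section{Introduction}
Determinantal point processes (DPPs) go back to the work of \citet{macchi} on fermions.
In machine learning they model random subsets in which similar items repel one another
\citep{kt12}, and their kernel is usually fitted by maximum likelihood.

Our starting point is the Picard iteration of \citet{ms15}, a simpler and faster
alternative to the EM method of \citet{gillen}. Mariet and Sra proved that it preserves
positive definiteness and increases the likelihood. They remarked that it also applies
to kernels $L=F^\top WF$ with known features $F$, and they left a fuller convergence
theory to future work. Related methods now exist for Kronecker kernels \citep{ms16}, for
continuous DPPs \citep{fb21}, and with other minorizers \citep{kh23}. Their ascent
guarantees leave the main question open: does the iteration find the maximum-likelihood
kernel?

Without assumptions one should not expect so. The problem is NP-hard \citep{gjwx}, and
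the population likelihood can have exponentially many saddle points \citep{bmru}. The
known positive results are of a different kind. The likelihood is concave when only
log-linear item qualities are learned \citep{kt11}, and a diagonal kernel is optimal for
positively associated data \citep{ah26}. Moment methods \citep{ubmr} and robust
Bayes-like estimators \citep{baraud} have statistical guarantees, but do not maximize
the likelihood. We know of no earlier theorem showing that the Picard iteration or EM
reaches the global maximum from an uninformative start when the similarities must be
learned.

We prove such a theorem for Gaussian features, a well-conditioned true weight matrix,
large feature dimension $d$, and at least of order $d^4\log d$ items and samples. In
this setting (a) the global maximizer is the only well-conditioned stationary point
(Theorem~\ref{thm:land}); and (b) the Picard iteration converges to it linearly from a
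multiple of the identity (Theorem~\ref{thm:picard}). By contrast, when $F=I$ the same
start produces diagonal matrices forever. Consistent estimation is easy in our model,
since item frequencies are linear in the marginal kernel. What is new is that the
nonconvex likelihood problem itself is solved, by an algorithm already in use.

The key step is a formula for the expected log-likelihood. Apart from a term that
matches the mean size of the sets, it depends on just three normalized traces. We derive
it from loop equations on the orthogonal group, a standard tool of random matrix theory
\citep{pv00,cgm}. Studying a population landscape under Gaussian design and then
transferring it to the sample is a strategy familiar from phase retrieval and
$M$-estimation \citep{sqw,mbm}.

\subsection{Background and problem setup}
A DPP on $\{1,\dots,N\}$ with kernel $L\succeq0$ gives the set $Y$ probability
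$\det(L_Y)/\det(I+L)$. Each item $i$ has a known feature vector $f_i\in\R^d$. These
vectors are the columns of $F$, and $L=F^\top WF$ for an unknown real matrix $W\succ0$.

We normalize so that $FF^\top=I$. Raw features $F_0$ of rank $d$ are brought to this
form by setting $F=(F_0F_0^\top)^{-1/2}F_0$ and absorbing the factor into $W$. Writing
$F_Y$ for the columns indexed by $Y$, we then have
\begin{equation}\label{eq:dpp}
 \Pc(Y)=\frac{\det(F_Y^\top WF_Y)}{\det(I+W)} .
\end{equation}
The marginal kernel is $F^\top KF$, where $K=W(I+W)^{-1}$. The size $|Y|$ is distributed
as a sum of independent Bernoulli variables whose means are the eigenvalues of $K$
\citep[Thm.~7]{hough}.

We write $\|\cdot\|$ for the operator norm, and $O(\cdot)$ applied to a matrix refers to
this norm. For $d\times d$ matrices put $\tau(X)=\tr(X)/d$, and for real symmetric $X$
put
\[
 |X|^2=\tau(X^2),\qquad \tn{X}^2=|X|^2+d\,\tau(X)^2 .
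\]
Let $\Wc_\Lambda=\{W:\Lambda^{-1}I\preceq W\preceq\Lambda I\}$.

We use the following consequence of the Bakry--\'Emery criterion \citep[\S4.4]{agz}.
Give $SO(m)$, $m\ge3$, the metric induced by the Frobenius norm; its Ricci curvature is
$(m-2)/4$. If a probability measure has density $e^\psi$ with respect to Haar measure
and $\operatorname{Hess}\psi\le(m-2)/8$, then every $1$-Lipschitz function $u$ satisfies
\begin{equation}\label{eq:be}
 \Var u\le C/m,\qquad \Pr(|u-\E u|>t)\le 2e^{-cmt^2},
\end{equation}
with absolute constants $c,C>0$.

\subsection{Learning the weight matrix}
Given sets $Y_1,\dots,Y_n$ of mean size $\bar k$, let the columns of $U_i$ be an
orthonormal basis of the column space of $F_{Y_i}$. Up to an additive constant, the
normalized log-likelihood is
\begin{equation}\label{eq:phi}
 \phi(W)=\frac1n\sum_{i=1}^n\log\det(U_i^\top WU_i)-\log\det(I+W).
\end{equation}
We maximize it over $W\succ0$ under the following assumption.

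\medskip\noindent\textbf{Assumption G.}
\emph{The matrix $F$ is uniformly distributed on $\{F\in\R^{d\times N}:FF^\top=I\}$.
Given $F$, the sets $Y_i$ are drawn independently from \eqref{eq:dpp} with a fixed weight
matrix $W_\star\in\Wc_\kappa$.}
\medskip

This is the law of $F$ when the raw features are independent $\mathcal N(0,\Sigma)$
vectors, for any $\Sigma\succ0$. The same $F$ is shared by all training sets. The
constant $\kappa\ge1$ may be arbitrarily large.

\section{Optimization algorithm}
The Picard iteration is
\begin{equation}\label{eq:picard}
 W_+=W+W\Delta W,\qquad
 \Delta=\frac1n\sum_iU_i(U_i^\top WU_i)^{-1}U_i^\top-(I+W)^{-1}.
\end{equation}
For the analysis we change variables to
\[
 A=2K-I=(W-I)(W+I)^{-1},\qquad V=I-A^2,\qquad R_i=2U_iU_i^\top-I .
\]
Thus $A_\star$ corresponds to $W_\star$, and $\Wc_\Lambda$ becomes the ball
$\|A\|\le(\Lambda-1)/(\Lambda+1)$. If $P=UU^\top$ and $R=2P-I$, then
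$(W+I)(I+AR)=2WP+2(I-P)$. Hence
\begin{equation}\label{eq:det}
 \det(I+AR)=2^d\,\frac{\det(U^\top WU)}{\det(I+W)} .
\end{equation}
Dropping another constant, we regard $\phi$ as a function of $A$:
\[
 \phi(A)=\frac1n\sum_i\log\det(I+AR_i),\qquad
 \nabla\phi(A)=\frac1n\sum_iG_A(R_i),\qquad G_A(R)=(A+R)^{-1}.
\]
The symbol $\nabla$ will always denote the gradient in $A$ for the pairing $\tr(XZ)$.
Since $G_A=(I+RA)^{-1}R$, we have $\|G_A\|\le(1-\|A\|)^{-1}$. Also
$(R-A)(R+A)=V+[R+A,A]$, which gives
\begin{equation}\label{eq:ward}
 \tr(VG_A)=\tr(R-A).
\end{equation}
The chain rule gives $\Delta=2(I-K)\nabla\phi\,(I-K)$, so \eqref{eq:picard} reads
\begin{equation}\label{eq:step}
 W_+=W+2K\nabla\phi\,K,\qquad
 A_+=A+\tfrac14V\nabla\phi\,V+O(\|\nabla\phi\|^2).
\end{equation}
We need a quantitative form of the ascent theorem of \citet{ms15}. The argument is
theirs.

\begin{prop}\label{prop:ascent}
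If $W\succ0$, then $W_+\succ0$ and
$\phi(W_+)-\phi(W)\ge\frac1{16}\fro{V^{1/2}\nabla\phi\,V^{1/2}}^2$.
\end{prop}
\begin{proof}
The matrix $X=W^{1/2}\Delta W^{1/2}=\frac12V^{1/2}\nabla\phi\,V^{1/2}$ is an average of
orthogonal projections minus $K$. So $-I\prec X\preceq I$, and
$W_+=W^{1/2}(I+X)W^{1/2}\succ0$.

For any $U$ with orthonormal columns, $S\mapsto\log\det(U^\top S^{-1}U)$ is convex on
positive definite matrices \citep[Lemma~2.3]{ms15}. Thus, with $S=W^{-1}$, we have
$\phi=\log\det S+h(S)$, where $h$ is convex and has derivative $-W_+$ at $S$. Bounding
$h$ below by its tangent gives
$\phi(W_+)-\phi(W)\ge\tr X-\log\det(I+X)\ge\fro X^2/4$.
\end{proof}

\subsection{Landscape analysis}
\begin{theorem}\label{thm:land}
Let $\Lambda\ge2\kappa$. There are $c,C>0$, depending only on $\kappa$ and $\Lambda$,
with the following property. Under Assumption~G, if $d\ge C$ and
$\min(n,N)\ge Cd^4\log d$, then with probability at least $1-e^{-d}$:
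\begin{enumerate}
\item[(i)] $\phi$ has a unique maximizer $\hat W$ over all $W\succ0$. It lies in the
interior of $\Wc_{2\kappa}$, and $\|\hat W-W_\star\|\le C\sqrt{d^3\log n/n}$.
\item[(ii)] For every $W\in\Wc_\Lambda$, with $H=\hat A-A$,
\begin{equation}\label{eq:star}
 \tr\bigl(\nabla\phi(A)H\bigr)\ge c\tn H^2,\qquad
 c\tn H^2\le\phi(\hat A)-\phi(A)\le C\tn H^2 .
\end{equation}
In particular, $\hat W$ is the only stationary point in $\Wc_\Lambda$.
\end{enumerate}
\end{theorem}

Part (ii) says that the likelihood increases along the whole segment from $K$ to
$\hat K$. The proof needs four lemmas. The first two compute the expected gradient, the
third studies the resulting formula, and the fourth bounds the sampling error.

Throughout this subsection $\rho<1$ is fixed, constants may depend on $\rho$, and $d$ is
sufficiently large. For symmetric $A$ and $B$ we write
\begin{equation}\label{eq:xyz}
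 x=1-\tau(A^2),\qquad y=1-\tau(AB),\qquad z=1-\tau(B^2).
\end{equation}
The matrix $B$ is always real. To obtain derivative bounds from Cauchy's estimate, we
let $A$ range over
\[
 \Uc_\rho=\{A=A^\top\text{ complex}:\ \|\operatorname{Re}A\|<\rho+\delta,\
 \|\operatorname{Im}A\|<\delta\},
\]
where $\delta>0$ is small enough in terms of $\rho$ alone.

\begin{lemma}\label{lem:loop}
Let $\|B\|\le\rho$, $A\in\Uc_\rho$ and $\tau(A)=\tau(B)=r$. Let $R$ be a random real
symmetric orthogonal matrix with $\tau(R)=r$, whose density with respect to the
conjugation-invariant law is proportional to $\det(I+BR)$. Then, for some scalar
$\gamma$,
\[
 d\,\E G_A=\frac{2B}{y}-\frac{A}{x}+\gamma I+O(d^{-1/2}).
\]
\end{lemma}
\begin{proof}
Write $G=G_A$ and $\tilde G=G_B$. For antisymmetric $\Xi$, let $D_\Xi$ denote the
derivative at $t=0$ along $e^{t\Xi}Re^{-t\Xi}$. Then
\[
 D_\Xi G=-G[\Xi,R]G,\qquad D_\Xi\log\det(I+BR)=\tr(\Xi[R,\tilde G]).
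\]

\emph{Step 1: factorization.}
The second derivative of the log-density along this curve is
$\tr(\tilde G[\Xi,[\Xi,R]])-\tr((\tilde G[\Xi,R])^2)=O(\fro\Xi^2)$. So \eqref{eq:be}
applies after lifting the law of $R$ to $SO(d)$. Let $X$ and $X'$ be products of
boundedly many factors, each equal to $G$, $\tilde G$, $R$ or a bounded deterministic
matrix. Then $\tau(X)$ is $O(d^{-1/2})$-Lipschitz, and $v^*X'w$ is $O(1)$-Lipschitz for
unit vectors $v,w$. Their standard deviations are $O(d^{-1})$ and $O(d^{-1/2})$, so
\begin{equation}\label{eq:fact}
 \E[\tau(X)X']=\E\tau(X)\,\E X'+O(d^{-3/2}).
\end{equation}

\emph{Step 2: the loop equation.}
Let $\Xi$ run over the matrices $e_ae_b^\top-e_be_a^\top$ with $a<b$. For every $Z$,
\[
 \sum_\Xi\Xi Z\Xi^\top=\tr(Z)I-Z^\top,\qquad \sum_\Xi\tr(\Xi Z)\Xi^\top=Z-Z^\top .
\]
Integration by parts therefore gives, for any smooth matrix function $X(R)$,
\begin{equation}\label{eq:ibp}
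 \E\Bigl[\sum_\Xi(D_\Xi X)\Xi^\top+2X[R,\tilde G]\Bigr]=0 .
\end{equation}
For $X=G$ the sum equals $-\tr(RG)G+\tr(G)GR-G[R,G]$. Put $M=\E G$, $\mu=\tau(M)$ and
$\nu=\E\tau(RG)$. Using $GR=I-GA$ and \eqref{eq:fact}, we obtain
\begin{equation}\label{eq:loop}
 M(\nu I+\mu A)=\mu I+\tfrac1d\,\E\bigl(G[R,2\tilde G-G]\bigr)+O(d^{-3/2}).
\end{equation}

\emph{Step 3: $M$ is of order $1/d$.}
Suppose first that $A$ is real. Since $\|RA\|<1$, the symmetric part of
$GR=(I+RA)^{-1}$ is at least $I/2$. As $I\pm R\succeq0$, it follows that
\[
 \nu\pm\mu=\E\tau\bigl((I\pm R)GR\bigr)\ge(1\pm r)/2 .
\]
Hence $cI\preceq\nu I+\mu A\preceq CI$ and $\tau(V(\nu I+\mu A)^{-1})\ge c$. For complex
$A\in\Uc_\rho$, these quantities are within $O(\delta)$ of their values at
$\operatorname{Re}A$. So the inverse stays bounded and the trace stays bounded away from
zero.

By \eqref{eq:loop}, $M=\mu(\nu I+\mu A)^{-1}+O(1/d)$, while $\tau(VM)=0$ by
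\eqref{eq:ward}. Consequently
\[
 \mu=O(1/d),\qquad M=O(1/d),\qquad \nu=1-\tau(AM)=1+O(1/d).
\]
Taking $A=B$ gives the same estimates for $\tilde G$.

\emph{Step 4: products of two resolvents.}
Let $(A',G')$ be either $(A,G)$ or $(B,\tilde G)$, and let $X=GZG'$ with $Z$ bounded and
deterministic. The sum in \eqref{eq:ibp} is now
\[
 -\tr(RX)G+\tr(X)GR-\tr(RG')X+\tr(G')XR+O(1).
\]
Divide by $d$ and apply \eqref{eq:fact} and Step~3. This gives
$\E X=\E\tau(X)\,I+O(1/d)$. In particular, $\E GG'$ and its transpose $\E G'G$ both equal
$\theta I+O(1/d)$ for a scalar $\theta$. Since $\tau(X)=\tau(ZG'G)$,
\[
 \E[GZG']=\theta\,\tau(Z)I+O(1/d).
\]
From $GG'=(GR)(RG')=(I-GA)(I-A'G')$ we get $G(I-AA')G'=I-GA-A'G'$. Taking expectations
shows that $\theta=(1-\tau(AA'))^{-1}+O(1/d)$. Finally,
$G[R,G']=G'-G-GAG'+GG'A'$, and therefore
\[
 \E\bigl(G[R,G']\bigr)=\frac{A'-rI}{1-\tau(AA')}+O(1/d).
\]
Substitute both cases into \eqref{eq:loop}, whose left side is $M+O(d^{-2})$.
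\end{proof}

We remove the condition on the traces by rescaling $W$. Multiplying $W$ by $(1+s)/(1-s)$
replaces $A$ by $(A+sI)(I+sA)^{-1}$. For real $A$ with $\|A\|<1$ and for $r\in(-1,1)$,
exactly one $s=s(A,r)\in(-1,1)$ makes the normalized trace of this matrix equal to $r$.
Call the resulting matrix $A_r$, and put $V_r=I-A_r^2$. By implicit differentiation, the
gradient of $A\mapsto\psi(A_r)$ is $\Tc_r[\nabla\psi(A_r)]$, where
\begin{equation}\label{eq:T}
 \Tc_r[Z]=(1-s^2)(I+sA)^{-1}\Bigl(Z-\frac{\tau(V_rZ)}{\tau(V_r)}I\Bigr)(I+sA)^{-1}.
\end{equation}
Define also the rate function
\[
 J_A(r)=\max_{\theta\in\R}\bigl\{\theta r-\tau\log(I\cosh\theta+A\sinh\theta)\bigr\}\ge0 .
\]
The maximum is attained at $\tanh\theta=s(A,r)$. Both $J_A$ and $J_A'$ vanish at
$r=\tau(A)$, and
\begin{equation}\label{eq:J}
 -d\,\nabla J_A(r)=s(I+sA)^{-1},\qquad J_A''(r)=1/\tau(V_r).
\end{equation}
When $\tau(R)=r$, the identity $(I+sA)(I+A_rR)=(I+AR)(I+sR)$ gives
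\[
 \log\det(I+AR)=-dJ_A(r)+\log\det(I+A_rR).
\]
Differentiating in $A$, we find
\begin{equation}\label{eq:shift}
 G_A(R)=s(I+sA)^{-1}+\Tc_r[G_{A_r}(R)] .
\end{equation}

For $|r|\le(1+\rho)/2$, the equation defining $s$ has $s$-derivative
$\tau(V(I+sA)^{-2})\ge c$ at real points. It is also bounded and holomorphic on an
operator-norm neighborhood whose size does not depend on $d$. By the implicit function
theorem, $s$, $A_r$ and $\Tc_r$ extend holomorphically to $A\in\Uc_\rho$ once $\delta$ is
small. They and their first three $r$-derivatives are bounded uniformly in $d$, and the
identities above persist.

We can now write down the limiting form of the negative log-likelihood. With $x,y,z$ as
in \eqref{eq:xyz} and $A^\circ=A_{\tau(B)}$, set
\begin{equation}\label{eq:Gamma}
 f_B(A)=2\log y-\tfrac12\log x+\frac{z}{2x},\qquad
 \Gamma_B(A)=d\,J_A(\tau(B))+f_B(A^\circ).
\end{equation}
With $s=s(A,\tau(B))$, the gradients are
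\begin{equation}\label{eq:grad}
\begin{split}
 g_B(A)&:=-d\,\nabla f_B(A)=\frac2yB-\frac{x+z}{x^2}A,\\
 -\nabla\Gamma_B(A)&=s(I+sA)^{-1}+\tfrac1d\,\Tc_{\tau(B)}[g_B(A^\circ)].
\end{split}
\end{equation}

\begin{lemma}\label{lem:pop}
Under Assumption~G, let $B=A_\star$ and $\|B\|\le\rho$. Then, uniformly over
$A\in\Uc_\rho$,
\[
 \E G_A(R_1)=-\nabla\Gamma_B(A)+O(d^{-3/2}),
\]
where the expectation is over both $F$ and $Y_1$.
\end{lemma}
\begin{proof}
By \eqref{eq:dpp} and \eqref{eq:det}, the law of $R=R_1$ has density $\det(I+BR)$ with
respect to its law when $B=0$. The latter is conjugation-invariant, because the law of
$F$ is invariant under left multiplication by orthogonal matrices. The variable
$r=\tau(R)$ is distributed as an average of $d$ independent signs. It has mean
$r_0=\tau(B)$ and variance $z/d$, and $\E|r-r_0|^3=O(d^{-3/2})$. The event
$|r|>(1+\rho)/2$ has exponentially small probability, and we may discard it because
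$G_A$ is bounded.

Given $r$, the density of $R$ is proportional to $\det(I+B_rR)$. Apply
Lemma~\ref{lem:loop} to $A_r$ and $B_r$, with a larger radius in place of $\rho$. Since
$\Tc_r[I]=0$, equation \eqref{eq:shift} yields
\[
 \E[G_A\mid r]=\Theta(r)+\frac1d\,\Tc_r\Bigl[\frac{2B_r}{1-\tau(A_rB_r)}
 -\frac{A_r}{\tau(V_r)}\Bigr]+O(d^{-3/2}),\qquad \Theta(r)=s(I+sA)^{-1}.
\]
Replacing $r$ by $r_0$ in the second term changes its expectation by $O(d^{-3/2})$. For
the first term, Taylor's formula gives
\[
 \E\Theta(r)=\Theta(r_0)+\frac z{2d}\Theta''(r_0)+O(d^{-3/2}).
\]
By \eqref{eq:J}, $\Theta''(r)=-d\,\nabla(1/\tau(V_r))=-2\Tc_r[A_r]/\tau(V_r)^2$. These
terms add up to \eqref{eq:grad}.
\end{proof}

The function $\Gamma_B$ need not be convex. If $\tau(B)=0$, the second derivative of
$t\mapsto\Gamma_B(tB)$ at $0$ is $|B|^2(2-3|B|^2)$, which is negative when $|B|^2>2/3$.
Nevertheless, $\Gamma_B$ decreases along segments that lead to $B$.

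\begin{lemma}\label{lem:star}
Let $A,B$ be real with $\|A\|,\|B\|\le\rho$, and let $H=B-A$. Then
\begin{equation}\label{eq:fstar}
 \tau(g_B(A)H)\ge\tfrac12|H|^2,\qquad
 \tfrac14|H|^2\le f_B(A)-f_B(B)\le C|H|^2,
\end{equation}
and
\begin{equation}\label{eq:glin}
 g_B(A)=\tfrac2zH+O(|H|),
\end{equation}
where the last constant depends only on lower bounds for $x,y,z$. Moreover,
\[
 -\tr(\nabla\Gamma_B(A)H)\ge c\tn H^2,\qquad \Gamma_B(A)-\Gamma_B(B)\le C\tn H^2 .
\]
\end{lemma}
\begin{proof}
We have $\tau(BH)=y-z$, $\tau(AH)=x-y$ and $|H|^2=2y-x-z$. Thus $\tau(g_B(A)H)=q(y)$,
where
\[
 q(y)=\frac{2(y-z)}y+\frac{(x+z)(y-x)}{x^2}.
\]
For fixed $x,z\in(0,1]$ we have $q'\ge1/x\ge1$, and
\[
 q\Bigl(\frac{x+z}2\Bigr)=\frac{(x-z)^2(3x+z)}{2x^2(x+z)}\ge0 .
\]
Hence $q(y)\ge y-(x+z)/2=|H|^2/2$. Since $|x-z|$ and $|y-z|$ are at most $2|H|$, both
coefficients in $g_B$ equal $2/z+O(|H|)$, which is \eqref{eq:glin}. Integrating these two
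estimates along the segment from $B$ to $A$ completes the proof of \eqref{eq:fstar}.

Now let $s=s(A,\tau(B))$ and $H^\circ=B-A^\circ$. Then $c|s|\le|\tau(H)|\le C|s|$ and
$H-H^\circ=O(|s|)$. The identities
\[
 (I+sA)^{-1}=\frac{I-sA^\circ}{1-s^2},\qquad (I+sA)^{-1}A=\frac{A^\circ-sI}{1-s^2},
\]
together with $\tau(A^\circ)=\tau(B)$, give
\[
 \tr\bigl(s(I+sA)^{-1}H\bigr)=\frac{ds^2\,(1-\tau(A^\circ B))}{1-s^2}\ge cds^2 .
\]
For $g^\circ=g_B(A^\circ)$, formula \eqref{eq:T} gives
\[
 \tau\bigl(\Tc_{\tau(B)}[g^\circ]H\bigr)=\tau(g^\circ H^\circ)+O(|s|\,|g^\circ|)
 \ge\tfrac12|H^\circ|^2-C|s|\,|H^\circ| .
\]
For large $d$ the sum of these two lower bounds is at least $c\tn H^2$. The last claim
follows from $J_A(\tau(B))\le C\tau(H)^2$ and from \eqref{eq:fstar} applied to $A^\circ$.
\end{proof}

From now on $\rho=(\Lambda-1)/(\Lambda+1)$. We extend $\phi$ to the closed ball
$\|A\|\le1$, allowing the value $-\infty$. The next lemma is proved in
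Appendix~\ref{app}.

\begin{lemma}\label{lem:sample}
For each $\eta\in(0,1)$ there is $C_\eta$, depending also on $\kappa$ and $\Lambda$, with
the following property. Under Assumption~G, if $d\ge C_\eta$ and
$\min(n,N)\ge C_\eta d^4\log d$, then with probability at least $1-e^{-d}$:
\begin{enumerate}
\item[(i)] $\|\nabla\phi(A)-\E G_A(R_1)\|\le\eta/d$ for all $A\in\Uc_\rho$;
\item[(ii)] $|\bar k-\tr K_\star|\le\eta$;
\item[(iii)] every real $A$ with $\|A\|\le1$ and $\phi(A)\ge\phi(A_\star)$ satisfies
$\|A-A_\star\|\le C\sqrt{d^3\log n/n}$, with $C$ absolute.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof (Thm.~\ref{thm:land})}]
Work on the event of Lemma~\ref{lem:sample}, with $\eta$ small and $d\ge\eta^{-2}$. By
upper semicontinuity, $\phi$ has a maximizer $\hat A$ on $\|A\|\le1$. By part (iii), every
maximizer obeys the stated error bound, which is $O(d^{-1/2})$. So every maximizer is a
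stationary point in the interior of $\Wc_{2\kappa}$. Now \eqref{eq:ward} gives
\begin{equation}\label{eq:trace}
 \tr\hat A=2\bar k-d,
\end{equation}
and hence $|\tau(\hat A-A_\star)|\le2\eta/d$.

By \eqref{eq:grad}, changing $B$ to $B'$ changes $\nabla\Gamma_B$ on $\Uc_\rho$ by
$O(|\tau(B-B')|+\|B-B'\|/d)$. We may therefore recenter Lemma~\ref{lem:pop} at $\hat A$.
Together with Lemma~\ref{lem:sample}(i), this shows that $e=\phi+\Gamma_{\hat A}$ satisfies
\begin{equation}\label{eq:key}
 \|\nabla e(A)\|\le C\eta/d\quad(A\in\Uc_\rho),\qquad \nabla e(\hat A)=0 .
\end{equation}
For real $A$ with $\|A\|\le\rho$, Cauchy's estimate gives
$\|\nabla^2e(A)[X]\|\le(C\eta/d)\|X\|$. Thus every eigenvalue of $\nabla^2e(A)$ is at most
$C\eta/d$ in absolute value. A Hessian is self-adjoint for the Frobenius inner product,
so the same bound holds in Frobenius norm. Integrating from $\hat A$, we get
\begin{equation}\label{eq:rel}
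 \fro{\nabla e(A)}\le(C\eta/d)\fro H,\qquad |e(A)-e(\hat A)|\le C\eta|H|^2 .
\end{equation}
For $\eta$ small, Lemma~\ref{lem:star} with $B=\hat A$ now gives the first and last
inequalities in \eqref{eq:star}. The middle one follows by integrating the first.
Uniqueness of the maximizer follows from \eqref{eq:star}.
\end{proof}

\subsection{Convergence analysis}
\begin{theorem}\label{thm:picard}
Let $\Lambda\ge2\kappa$. There are $c,C>0$, depending only on $\kappa$ and $\Lambda$,
with the following property. Under Assumption~G, if $d\ge C$ and
$\min(n,N)\ge Cd^4\log d$, then with probability at least $1-e^{-d}$ the bounds
\[
 \frac cd\fro{W_t-\hat W}^2\le\phi(\hat W)-\phi(W_t)\le Cd\,(1-c/d)^t\qquad(t\ge0)
\]
hold for
\begin{enumerate}
\item[(a)] every run of \eqref{eq:picard} that stays in $\Wc_\Lambda$; and
\item[(b)] every run started at $W_0=wI$ with $1/\kappa\le w\le\kappa$.
\end{enumerate}
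\end{theorem}

The iteration has no projection step, and monotonicity alone does not confine individual
eigenvalues. Part (b) therefore needs the following lemma.

\begin{lemma}\label{lem:stay}
There is $\Lambda_0(\kappa)$ with the following property. Let $\Lambda\ge\Lambda_0$, let
$\hat W\in\Wc_{2\kappa}$, and suppose that \eqref{eq:key} holds, with $\eta$ small enough
and $d$ large enough in terms of $\kappa$ and $\Lambda$. Then every run started at $wI$
with $1/\kappa\le w\le\kappa$ stays in $\Wc_\Lambda$.
\end{lemma}
\begin{proof}
In this proof $c$, $C$ and $O(\cdot)$ depend \emph{only on $\kappa$}, while $O_\Lambda$
may also depend on $\Lambda$. We will choose an integer $T=T(\kappa)$, and then
$\Lambda_0\ge4\kappa$. We write $o(1)$ for quantities that can be made arbitrarily small,
once $T$ and $\Lambda$ are fixed, by taking $\eta$ small and $d$ large.

Put $B=\hat A$, so that $\|B\|\le b$ for some $b=b(\kappa)<1$. At an iterate $A$, write
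\[
 H=B-A,\qquad m=\tr H,\qquad g=g_B(A),\qquad \gamma=\frac{m-\tau(Vg)}{x}.
\]
On $\Wc_\Lambda$ we have $m/d=xs+O_\Lambda(s^2)$. Hence \eqref{eq:grad} and \eqref{eq:key}
give
\begin{equation}\label{eq:dyn}
 d\,\nabla\phi=g+\gamma I+O_\Lambda(m^2/d)+o(1).
\end{equation}
Take the trace in \eqref{eq:step} and use $x^2\le\tau(V^2)\le x$. This gives
\begin{equation}\label{eq:m}
 |m_+|\le(1-x/4)|m|+|g|+O_\Lambda(m^2/d)+o(1).
\end{equation}
By \eqref{eq:key}, $\phi+\Gamma_B$ varies by $o(1)$ on $\Wc_\Lambda$. Since $\phi$ never
decreases,
\begin{equation}\label{eq:mono}
 \Gamma_B(A')\le\Gamma_B(A)+o(1)
\end{equation}
whenever $A$ and $A'$ are iterates in $\Wc_\Lambda$ and $A'$ is the later one.

\emph{Step 1: the mean size is matched.}
On $\Wc_{4\kappa}$ the terms $O_\Lambda$ above may be replaced by $O$. On that set the
Picard map is within $O(1/d)$ of $W\mapsto W+2sK^2(I+sA)^{-1}$, which is $C$-Lipschitz in
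operator norm. The latter map sends $wI$ to $w_+I$, where
\[
 w_+-\hat w=(w-\hat w)\Bigl(1-\frac w{(1+w)(1+\hat w)}\Bigr),\qquad
 \hat w=\frac{1+\tau(B)}{1-\tau(B)}.
\]
Fix a small $\zeta>0$. For large $d$, it follows that $\|W-\hat wI\|\le\zeta$ after
$C\log(1/\zeta)$ steps, and then $|m|\le C\zeta d$.

From this point \eqref{eq:m} gives $|m_+|\le(1-c)|m|+C$, and each step moves $W$ by at
most $C(|m|+1)/d$. After $C\log d$ further steps we have $|m|\le C$. The total movement
during these steps is at most $C\zeta+C\log d/d$, so the run has stayed in
$\Wc_{4\kappa}$. As $\zeta$ was arbitrary, we may reset the clock to $t=0$ at an iterate
satisfying
\[
 A=\tau(B)I+o(1),\qquad |m|\le C,\qquad \Gamma_B(A)\le C .
\]

\emph{Step 2: the iterates move slowly.}
Consider any time up to which the run has stayed in $\Wc_\Lambda$. By \eqref{eq:mono},
$\Gamma_B(A)\le C$. We also have $f_B\ge f_B(B)\ge-C$, and $dJ_A(\tau(B))\ge m^2/(2d)$ by
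\eqref{eq:J}. Hence $m^2\le Cd$, $A^\circ=A+o(1)$ and $f_B(A)\le C$. Since $y\ge1-b$ and
$z\ge1-b^2$, the formula for $f_B$ forces $x\ge c$.

Thus $\|g\|\le C$, and \eqref{eq:m} gives $|m|\le C$ by induction. So $|\gamma|\le C$,
$\|\nabla\phi\|\le C/d$ and $\Gamma_B(A)=f_B(A)+o(1)$. Moreover,
\begin{equation}\label{eq:slow}
 A_+=A+\frac1{4d}V\bigl(g+\gamma I+o(1)\bigr)V .
\end{equation}
By \eqref{eq:step}, $\|W_+-W\|\le C/d$. Similarly,
\[
 W_+^{-1}-W^{-1}=-2(I-K)\nabla\phi\,(I-K)+O_\Lambda(d^{-2})
\]
has norm at most $C/d$. Therefore $W_t\in\Wc_{C_1(1+t/d)}$, where $C_1$ depends only on
$\kappa$. If $\Lambda_0\ge C_1(T+3)$, the run cannot leave $\Wc_\Lambda$ by time $(T+1)d$.

\emph{Step 3: the run comes close to $B$ in mean square.}
The matrix $V(g+\gamma I)V$ is a polynomial in $A$ and $B$ with bounded coefficients.
Hence \eqref{eq:slow} gives
\[
 \|[A_+,B]\|\le(1+C/d)\,\|[A,B]\|+o(1)/d .
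\]
The commutator is $o(1)$ at time $0$, so it is $o(1)$ for all $t\le Td$.

We now use a potential of the kind familiar from mirror descent \citep{ny}:
\[
 \Psi(A)=\tau\bigl(\omega_1(A)-B\,\omega_0(A)\bigr),\qquad
 \omega_j(a)=\int_0^a\frac{u^j\,du}{(1-u^2)^2}.
\]
For $|\beta|\le b$, the function $\omega_1-\beta\omega_0$ is smallest at $\beta$.
Evaluating $\Psi$ in an eigenbasis of $A$ therefore shows that $\Psi\ge-C$. Also
$\Psi\le C$ at time $0$. Differentiating the power series of $\omega_0$ and $\omega_1$
term by term gives, for bounded symmetric $Z$,
\[
 D\Psi(A)[VZV]=-\tau(HZ)+O_\Lambda(\|[A,B]\|).
\]
The second-order remainder along one step is $O_\Lambda(d^{-2})$. By \eqref{eq:slow},
\eqref{eq:fstar} and $\gamma\tau(H)=O(1/d)$, we conclude that
\[
 \Psi(A_+)\le\Psi(A)-\frac{|H|^2-o(1)}{8d}\qquad(t\le Td).
\]
Summing over $t$ shows that $|H|^2\le C/T$ at some time $t_1\le Td$.

\emph{Step 4: the extreme eigenvalues stop growing.}
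Since $x,y,z\ge c$, at time $t_1$ we have $f_B(A)-f_B(B)\le C|H|\le CT^{-1/2}$. By
\eqref{eq:mono} and \eqref{eq:fstar}, $|H|\le CT^{-1/4}$ at all later times, for as long
as the run stays in $\Wc_\Lambda$. At those times \eqref{eq:glin} gives
$g=\frac2zH+O(T^{-1/4})$, and in particular $|g|\le CT^{-1/4}$. By \eqref{eq:m}, from time
$t_1+d$ onward we also have $|m|\le CT^{-1/4}$, and so $|\gamma|\le CT^{-1/4}$. Then
\eqref{eq:slow} becomes
\[
 A_+=A+\frac1{2zd}V(B+E-A)V,\qquad\|E\|\le CT^{-1/4}.
\]
Choose $T$ so that this bound on $\|E\|$ is at most $(1-b)/2$, and put $b'=(1+b)/2$. Then
\[
 A-\frac{V^2(b'I+A)}{2zd}\preceq A_+\preceq A+\frac{V^2(b'I-A)}{2zd}.
\]
For large $d$, the function $a\mapsto a+(1-a^2)^2(b'-a)/(2zd)$ is increasing on $[-1,1]$,
and it is at most $a$ when $a\ge b'$. The lower bound behaves symmetrically. Hence
$\|A_+\|\le\max(\|A\|,b')$. If $\Lambda_0$ is also large enough that $\rho\ge b'$, the run
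never leaves $\Wc_\Lambda$.
\end{proof}

\begin{proof}[\textbf{Proof (Thm.~\ref{thm:picard})}]
We may enlarge $\Lambda$ so that $\Lambda\ge\Lambda_0$. Work on the event used for
Theorem~\ref{thm:land}, with $\eta$ small enough for Lemma~\ref{lem:stay}. That lemma
reduces (b) to (a). On $\Wc_\Lambda$, \eqref{eq:star} gives
$c\tn H^2\le\sqrt d\,\fro{\nabla\phi}\tn H$. Together with
Proposition~\ref{prop:ascent}, this yields
\[
 \phi(\hat W)-\phi(W)\le Cd\,\fro{\nabla\phi}^2\le Cd\,\bigl(\phi(W_+)-\phi(W)\bigr).
\]
So each step multiplies the gap by at most $1-c/d$. By \eqref{eq:star}, the initial gap
is at most $Cd$, and the gap is always at least $(c/d)\fro{W-\hat W}^2$.
\end{proof}

\subsection{Iteration cost and convergence speed}
One step costs $O(nd^3)$ arithmetic operations. Under the hypotheses of
Theorem~\ref{thm:picard}, the global maximum of $\phi$ is therefore found to accuracy
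$\varepsilon$ in $O(nd^4\log(d/\varepsilon))$ operations.

\citet{ms15} also proposed the update $W+aW\Delta W$ with a step size $a$. We show next
that no fixed $a$ removes the factor $d$ from the local rate. The obstacle is one stiff
direction, which controls the mean size. If that direction is fixed using
\eqref{eq:trace}, gradient steps can be $d$ times longer.

\begin{prop}\label{prop:speed}
Under the hypotheses of Theorem~\ref{thm:land}, with probability at least $1-e^{-d}$:
\begin{enumerate}
\item[(a)] For every $a>0$, the Jacobian of $W\mapsto W+aW\Delta W$ at $\hat W$ has
spectral radius at least $1-C/d$.
\item[(b)] Let $\Pi$ be the Frobenius projection onto
$\mathcal S=\{A:\|A\|\le\rho,\ \tr A=2\bar k-d\}$. For some $h=h(\kappa,\Lambda)>0$, the
map $A\mapsto\Pi(A+hd\,\nabla\phi(A))$ multiplies $\fro{A-\hat A}$ by at most $1-c$, for
every $A\in\mathcal S$.
\end{enumerate}
\end{prop}
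\begin{proof}
(a) In the variable $A$, the Jacobian is $X\mapsto X+\frac a4V\nabla^2\phi(\hat A)[X]V$.
Its eigenvalues are $1-a\lambda$, where $\lambda$ runs over the critical values of the
Rayleigh quotient
\[
 \frac{-\tr(X\,\nabla^2\phi(\hat A)[X])}{4\tr(V^{-1}XV^{-1}X)} .
\]
By \eqref{eq:star}, this quotient is within constant factors of $\tn X^2/\fro X^2$.
Taking $X=I$ gives $\lambda_{\max}\ge c$, and taking $X$ traceless gives
$\lambda_{\min}\le C/d$. If $a\lambda_{\max}\ge2$, the spectral radius is at least $1$.
Otherwise $a\le2/c$, and $1-a\lambda_{\min}\ge1-C/d$.

(b) By \eqref{eq:trace}, $\hat A\in\mathcal S$ and $s=0$ on $\mathcal S$. So
\eqref{eq:grad}, \eqref{eq:glin} and \eqref{eq:rel} give
$d\,\fro{\nabla\phi}\le C\fro H$ there. With \eqref{eq:star} we obtain
\[
 \fro{H-hd\,\nabla\phi}^2\le(1-2ch+C^2h^2)\fro H^2 .
\]
Take $h=c/C^2$ and use that $\Pi$ is nonexpansive.
\end{proof}

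\section{Conclusions and future work}
For Gaussian features in high dimension and a well-conditioned true weight matrix, with
enough items and samples, the DPP likelihood is close to the explicit function
$-\Gamma_B$, up to a constant. Its only well-conditioned stationary point is the global
maximizer, and the Picard iteration finds that point from an isotropic start.

Several questions remain. We have not proved that the Picard iteration stays well
conditioned from an arbitrary start; Step~3 of Lemma~\ref{lem:stay} uses that the
iterates nearly commute with $\hat W$. We have not excluded badly conditioned stationary
points, although none of them can be a global maximizer. Finally, the requirement
$n,N\gtrsim d^4\log d$ is unlikely to be sharp. The case $N=d$ is the full-kernel problem,
and it would be interesting to know how many items per feature suffice to remove its
spurious stationary points.

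\appendix
\section{Bounds on the sampling error}\label{app}
We prove Lemma~\ref{lem:sample}. View $F$ as the first $d$ rows of a Haar element of
$SO(N)$, so that \eqref{eq:be} applies to functions of $F$ with $m=N$. For large
$C_\eta$, each of the finitely many exceptional events below has probability at most
$e^{-2d}$.

\begin{proof}[Proof of (i)]
Fix $A\in\Uc_\rho$ and unit vectors $v,w$. Let $u(R)$ be the real or imaginary part of
$v^*G_A(R)w$. It is bounded by $C$ and is $C$-Lipschitz in Frobenius norm. We claim that
$h(F)=\E[u(R_1)\mid F]$ is $C$-Lipschitz.

Consider the vectors
\[
 \xi_Y=\det(I+W_\star)^{-1/2}\bigwedge_{i\in Y}W_\star^{1/2}f_i
\]
in the exterior algebra of $\R^d$. Then $\|\xi_Y\|^2=\Pc(Y)$ and
$h=\sum_Y\|\xi_Y\|^2u_Y$, where $u_Y$ is a function of the subspace represented by
$\xi_Y$. This function is $C$-Lipschitz on the Grassmannian, because
$W_\star\in\Wc_\kappa$. Along a smooth curve of matrices with $FF^\top=I$, that subspace
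moves with speed at most $\|\dot\xi_Y\|/\|\xi_Y\|$, since the Pl\"ucker embedding is
isometric. Terms with $\xi_Y=0$ have derivative zero. Hence
\[
 |\dot h|\le C\sum_Y\|\xi_Y\|\,\|\dot\xi_Y\|\le C\Bigl(\sum_Y\|\dot\xi_Y\|^2\Bigr)^{1/2}.
\]
In an eigenbasis of $W_\star$, coordinate $S$ of $\xi_Y$ is $\sqrt{\pi(S)}\det F_{S,Y}$,
where $\pi(S)=\det((W_\star)_S)/\det(I+W_\star)$ is a probability distribution. For fixed
$S$, the numbers $\det F_{S,Y}$ are the coordinates of the wedge product of the rows of
$F$ in $S$. These rows stay orthonormal, so the derivative of their wedge product has
norm at most $\fro{\dot F}$. Thus $\sum_Y\|\dot\xi_Y\|^2\le\fro{\dot F}^2$, which proves
the claim.

Apply Hoeffding's inequality given $F$, and then \eqref{eq:be} to $h$. We obtain
\[
 \Pr\Bigl(\Bigl|\frac1n\sum_iu(R_i)-\E u(R_1)\Bigr|>t\Bigr)\le4e^{-c\min(n,N)t^2}.
\]
The map $A\mapsto G_A$ is $C$-Lipschitz in operator norm on $\Uc_\rho$. Take $t=c\eta/d$,
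and take a union bound over a $(c\eta/d)$-net of $\Uc_\rho$ and $\frac14$-nets for $v$ and
$w$. There are at most $\exp(Cd^2\log(d/\eta))$ triples, so (i) follows.
\end{proof}

\begin{proof}[Proof of (ii)]
The variable $n\bar k$ is distributed as a sum of $nd$ independent Bernoulli variables.
Hoeffding's inequality bounds the failure probability by $2e^{-2n\eta^2/d}$.
\end{proof}

\begin{proof}[Proof of (iii)]
We first use the usual likelihood-ratio argument for Hellinger consistency \citep{ws}.
Condition on $F$, and let $\Pc_A$ be the DPP with marginal kernel $F^\top KF$. In an
eigenbasis of $A$, with eigenvalues $a_j$, the Cauchy--Binet formula gives
\[
 \Pc_A(Y)=\sum_{|S|=|Y|}\ \prod_{j\in S}\frac{1+a_j}2\prod_{j\notin S}\frac{1-a_j}2\,
 \det(F_{S,Y})^2 .
\]
Let $\epsilon=1/(nd)$. This formula shows that
$\Pc_{(1-\epsilon)A}\ge(1-\epsilon)^d\Pc_A$. On the ball $\|A\|\le1-\epsilon$, the function
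$\phi$ is $(d/\epsilon)$-Lipschitz in operator norm. Fix an $\epsilon^2$-net of this ball
with at most $(3/\epsilon^2)^{d^2}$ points. Every $A$ with $\phi(A)\ge\phi(A_\star)$ is
then within $2\epsilon$ of a net point $A'$ such that
\begin{equation}\label{eq:lr}
 n\bigl(\phi(A')-\phi(A_\star)\bigr)\ge-3 .
\end{equation}
Put $D^2=\sum_Y\bigl(\sqrt{\Pc_{A'}(Y)}-\sqrt{\Pc_{A_\star}(Y)}\bigr)^2$. Markov's
inequality for the square root of the likelihood ratio bounds the probability of
\eqref{eq:lr} by $e^{3/2-nD^2/2}$. By a union bound, outside an exceptional event every
net point satisfying \eqref{eq:lr} has $D^2\le Cd^2\log n/n\le\frac12$.

It remains to bound $H=A'-A_\star$ in terms of $D$. Set
\[
 \alpha_i=\frac{f_i^\top Hf_i}{\|f_i\|^2},\qquad Z=\sum_{i\in Y}\alpha_i,\qquad
 Q(H)=\sum_i\alpha_i^2\|f_i\|^2 .
\]
The means of $Z$ under $\Pc_{A'}$ and $\Pc_{A_\star}$ differ by $Q/2$. Under a DPP with
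marginal kernel $M=F^\top KF$,
\[
 \Var Z=\sum_i\alpha_i^2M_{ii}-\sum_{i,j}\alpha_i\alpha_jM_{ij}^2\le Q,
\]
since $M_{ii}\le\|f_i\|^2$ and $(M_{ij}^2)$ is positive semidefinite. Center $Z$ at the
midpoint of its two means and apply the Cauchy--Schwarz inequality. This gives
$Q^2/4\le2D^2(2Q+Q^2/8)$, and hence $Q\le32D^2$.

Finally we show that, outside an exceptional event for $F$, $Q(H)\ge\|H\|^2/d$ for all
symmetric $H$. Fix $H$ with $\|H\|=1$. The direction of each $f_i$ is uniform and
independent of its length, and $\sum_i\|f_i\|^2=d$. Therefore
\[
 \E Q(H)=\frac{2\fro H^2+(\tr H)^2}{d+2}\ge\frac2{d+2}.
\]
The function $\sqrt{Q(H)}$ is $3$-Lipschitz in $F$. By \eqref{eq:be}, it exceeds
$1.2/\sqrt d$ except with probability $2e^{-cN/d}$. As a function of $H$, it is a seminorm
bounded by $\sqrt d\,\|H\|$. A union bound over a $(0.1/d)$-net of $\{\|H\|=1\}$ proves the
claim. Altogether $\|A'-A_\star\|^2\le32dD^2\le Cd^3\log n/n$, and (iii) follows.
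\end{proof}

\end{document}
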